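\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Ph}{\widehat{P}}
\newcommand{\aL}{\alpha_{\mathrm{L}}}

\begin{document}

\title{Convergence of Contamination Estimates\\ via a Single Category}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A categorical dataset that fails a goodness-of-fit test may pass once some of its points are removed. Malloy, Alfeld and Barford bound the fraction that must be removed using convex programs, and their main theorem says that the bound approaches the separation distance at rate $O(\sqrt{\log(p)/p})$ in the sample size $p$. We prove this theorem in a few lines from the inequality $\log u\geq 1-1/u$. The proof uses one constraint of the convex program and never solves it. It gives an explicit bound for every $p$, uniformly over the data.
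\end{abstract}

\section{Introduction}

When data disagree with a model, it is useful to know how much of the data is responsible. Malloy, Alfeld and Barford \cite{MAB} measure this by the fewest points whose removal leaves a sample that passes a goodness-of-fit (GoF) test. They bound the corresponding fraction from below by a quantity $\aL$, computed by minimizing Kullback-Leibler (KL) divergence. Their main theorem \cite[Theorem 2]{MAB} is that $\aL$ lies within $O(\sqrt{\log(p)/p})$ of the separation distance between the data and the model.

The argument in \cite{MAB}, which is the only earlier one we know of, has three stages. It solves the convex program near the separation distance through the Karush-Kuhn-Tucker (KKT) conditions, assuming that a single category attains that distance. It then shows by monotonicity and continuity that $\aL$ eventually enters the range where this solution is valid. Finally, it estimates the optimal value.

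In this paper we replace all three stages by one observation. The separation distance is determined by the category that is most under-represented in the data. Discarding points cannot raise the count of that category, and a shortfall in one category already forces the KL divergence to be large. The resulting proof needs no optimizer, no multipliers, no preliminary convergence result and no special treatment of ties or zeros. It appears in full in Appendix B and relies on no other result.

The remaining results are complements. We shorten the proof that $\aL$ is a valid lower bound, extend the rate to general models when every category is observed, and compute the exact asymptotic constant.

\section{Quantifying Contamination}

\subsection{Notation}

Let $\mathbb{S}^n$ be the set of probability vectors on $n$ categories. Inequalities between vectors are read entrywise, and logarithms are natural. A sample $X$ of size $p\geq1$ with counts $p_1,\dots,p_n$ has empirical distribution $\Ph=(p_1,\dots,p_n)/p$. We write $\mathbb{P}_Q(\Ph)$ for the probability that $p$ independent draws from $Q$ have this empirical distribution. The KL divergence is
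\[
D(P\|Q)=\sum_i P_i\log\frac{P_i}{Q_i},
\]
where a term is $0$ if $P_i=0$, and $+\infty$ if $Q_i=0<P_i$. We fix a significance level $\epsilon\in(0,1]$ and put
\[
T(t)=\log(1/\epsilon)+2n\log(t+1),\qquad t>0.
\]
The function $T$ is positive and increasing.

\subsection{Contaminated Samples}

A model is a nonempty set $\mathcal{Q}\subseteq\mathbb{S}^n$. The following notions come from \cite{MAB}.

\begin{definition}
Let $\tau_Q$ be the sum of $\mathbb{P}_Q(R)$ over all empirical distributions $R$ of $p$ points with $\mathbb{P}_Q(R)\leq\mathbb{P}_Q(\Ph)$. The sample is \emph{typical} if $\sup_{Q\in\mathcal{Q}}\tau_Q\geq\epsilon$, and \emph{contaminated} otherwise.
\end{definition}

In \cite{MAB}, ties between equally likely $R$ are broken by an ordering. That can only decrease $\tau_Q$, so a sample contaminated in the sense above is contaminated under any such ordering. Let $c^*$ be the least number of points whose removal makes $X$ typical, with the empty sample counted as typical.

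\subsection{Separation Distance}

The separation distance \cite{AD} is
\begin{equation}\label{eq:kappa}
\kappa(\Ph\|Q)=\max_{i:\,Q_i>0}\left(1-\frac{\Ph_i}{Q_i}\right)\in[0,1].
\end{equation}
If $\kappa$ denotes this maximum and $\ell$ is any index attaining it, then
\begin{equation}\label{eq:sep}
(1-\kappa)Q\leq\Ph
\quad\text{and}\quad
(1-\kappa)Q_\ell=\Ph_\ell .
\end{equation}

\subsection{Convex Relaxations}

The relaxation rests on the following test \cite[Theorem 1]{MAB}.

\begin{thm}[Outer Bound]\label{thm:outer}
If $p\,D(\Ph\|Q)\geq T(p)$ for every $Q\in\mathcal{Q}$, then $X$ is contaminated.
\end{thm}
\begin{proof}
Given in Appendix A.
\end{proof}

Removing a fraction $\alpha\in[0,1)$ of the data leaves $p(1-\alpha)$ points, whose empirical distribution lies in
\[
\mathcal{P}_\alpha=\{P\in\mathbb{S}^n:(1-\alpha)P\leq\Ph\}.
\]
The best fit available in this set is
\[
D^*_\alpha=\inf\{D(P\|Q):P\in\mathcal{P}_\alpha,\ Q\in\mathcal{Q}\}.
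\]
Call $\alpha$ \emph{rejected} if
\begin{equation}\label{eq:rej}
p(1-\alpha)\,D^*_\alpha\geq T\big(p(1-\alpha)\big),
\end{equation}
and define
\[
\aL=\sup\{\alpha\in[0,1):\alpha\text{ is rejected}\},
\]
with $\aL=0$ if nothing is rejected. This is the quantity in \cite[Eq.~(7)]{MAB}. We write a supremum so that it is defined even when the maximum used there does not exist.

The next proposition explains the role of $\aL$. It is \cite[Proposition 1]{MAB}, stated for $c^*/p$ in place of its continuous approximation.

\begin{proposition}
$\aL\leq c^*/p$.
\end{proposition}
\begin{proof}
As $D^*_\alpha$ is non-increasing in $\alpha$ and $T(t)/t$ is decreasing in $t$, every $\alpha\in[0,\aL)$ is rejected. If $m<p\aL$ points are removed, the remaining sample has its empirical distribution in $\mathcal{P}_{m/p}$. By (\ref{eq:rej}) and Theorem \ref{thm:outer}, that sample is contaminated.
\end{proof}

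We now state the main theorem, with an explicit constant.

\begin{thm}\label{thm:conv}
Let $\mathcal{Q}=\{Q\}$ and $\Ph\in\mathbb{S}^n$, and let $\ell$ attain the maximum in (\ref{eq:kappa}). For every $p\geq1$,
\[
0\leq\kappa(\Ph\|Q)-\aL\leq
2\sqrt{\frac{\log(1/\epsilon)+2n\log(p+1)}{p\,Q_\ell}}.
\]
In particular, $\kappa(\Ph\|Q)-\aL=O\big(\sqrt{\log(p)/p}\big)$.
\end{thm}
\begin{proof}
Given in Appendix B.
\end{proof}

For fixed $\Ph$, the last assertion is \cite[Theorem 2]{MAB}. Since $Q_\ell$ is at least the smallest positive entry of $Q$, the rate is in fact uniform in $\Ph$. It therefore holds along every sequence of datasets, however they are generated.

\subsection{Discussion}

The proof in Appendix B does not use convexity, and it adapts to other models. These include the mixture families and KL balls considered in \cite{MAB}, for which no rate is given there.

\begin{proposition}
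Let $\mathcal{Q}$ be any model, and put $\kappa=\inf_{Q\in\mathcal{Q}}\kappa(\Ph\|Q)$. If $\mu=\min_i\Ph_i>0$, then
\[
0\leq\kappa-\aL\leq2\sqrt{T(p)/(p\mu)}.
\]
\end{proposition}
\begin{proof}
If $\kappa<\alpha<1$, then $\mathcal{P}_\alpha$ meets $\mathcal{Q}$, so $\alpha$ is not rejected. Hence $\aL\leq\kappa$. If $\aL<\alpha<1$, then some $P\in\mathcal{P}_\alpha$ and $Q\in\mathcal{Q}$ satisfy $(1-\alpha)D(P\|Q)<T(p)/p$. For this $Q$, (\ref{eq:sep}) gives $Q_\ell\geq\Ph_\ell\geq\mu$ and $\Ph_\ell/Q_\ell\leq1-\kappa$. The inequalities in (\ref{eq:key}) of Appendix B then give
\[
\sqrt{1-\alpha}\leq\sqrt{1-\kappa}+\sqrt{T(p)/(p\mu)},
\]
and the proof ends as it does there.
\end{proof}

It is remarked in \cite{MAB} that an exact limit can be obtained. We record it here because it shows that neither the rate in Theorem \ref{thm:conv} nor the order of its dependence on $Q_\ell$ can be improved in general.

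\begin{proposition}\label{prop:limit}
Let $\mathcal{Q}=\{Q\}$ with every $Q_i>0$, and fix $\Ph$ with $\kappa=\kappa(\Ph\|Q)\in(0,1)$. Let $s$ be the total $Q$-mass of the indices attaining the maximum in (\ref{eq:kappa}). Then
\[
\lim_{p\to\infty}\sqrt{\frac{p}{\log p}}\,(\kappa-\aL)
=2\sqrt{\frac{n(1-\kappa)(1-s)}{s}}.
\]
\end{proposition}
\begin{proof}
Given in Appendix C.
\end{proof}

This also accounts for a difference between Theorem \ref{thm:conv} and the last display of \cite[Appendix B]{MAB}. That display bounds the gap by $\sqrt{(\log(1/\epsilon)+n\log(p+1))/p}$, with no dependence on $Q$, and it is not correct as written. For $Q=(0.1,0.9)$ and $\Ph=(0.05,0.95)$ the limit above is $6$, whereas the display would make it at most $\sqrt2$. Its derivation drops a factor depending on $Q_\ell$, and uses an upper bound on $D^*_\alpha$ where a lower bound is needed. The statement of \cite[Theorem 2]{MAB} is unaffected.

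\section{Related Work}

Earlier work concerns either the contamination level itself or the tools used to bound it. The closest is \cite{MAB}, to which the problem, the estimator and the convergence rate are due. The smallest fraction of a population lying outside a model was studied earlier by Rudas, Clogg and Lindsay \cite{RCL} as the mixture index of fit. Liu and Lindsay \cite{LL} compare that index with KL tolerance regions for multinomial models. Blanchard and Scott \cite{BS} analyze the estimation error of projections in separation distance, and Pearson and Lladser \cite{PL} study the complementary fraction under the name latent weight.

In robust statistics, $\mathcal{P}_\alpha$ is known as the set of $\alpha$-trimmings of $\Ph$. Trimming is used to assess contamination with the Kolmogorov distance in \cite{BIM}, and with kernel distances between two samples in \cite{I}. The latter paper derives rates from a lower bound on the growth of the trimmed distance below the critical level. Our proof follows the same general principle.

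The tools we use are classical. Inequality (\ref{eq:hell}), with its one-line proof, is the standard comparison of KL divergence and squared Hellinger distance \cite[Sec.~2.4]{Ts}. Pinsker's inequality could serve in its place, but it takes longer to prove and gives $1/Q_\ell$ instead of $1/\sqrt{Q_\ell}$. Appendix A uses two basic facts from the method of types \cite[Sec.~11.1]{CT}. Our contribution is the observation that the Hellinger comparison, applied to one category, is all that the convergence theorem requires.

\onecolumn

\section*{Appendix A}

\begin{proof}[Proof of Theorem \ref{thm:outer}]
For each $Q\in\mathcal{Q}$, the multinomial formula gives
\[
\mathbb{P}_Q(\Ph)=\mathbb{P}_{\Ph}(\Ph)\prod_{i:\,p_i>0}\big(Q_i/\Ph_i\big)^{p_i}
\leq e^{-pD(\Ph\|Q)}\leq e^{-T(p)}=\epsilon\,(p+1)^{-2n}.
\]
The sum defining $\tau_Q$ has at most $(p+1)^n$ terms, none larger than $\mathbb{P}_Q(\Ph)$. Hence $\sup_{Q\in\mathcal{Q}}\tau_Q\leq\epsilon\,(p+1)^{-n}<\epsilon$.
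\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Write $\kappa=\kappa(\Ph\|Q)$ and $\delta=\sqrt{T(p)/(pQ_\ell)}$. If $\kappa\leq\alpha<1$, then $Q\in\mathcal{P}_\alpha$ by (\ref{eq:sep}), so $D^*_\alpha=0$ and $\alpha$ is not rejected. Thus $\aL\leq\kappa$. It remains to show that $\kappa-\aL\leq2\delta$, and we may assume $\aL<\kappa$.

For any $P\in\mathbb{S}^n$, applying $\log u\geq1-1/u$ with $u=\sqrt{P_i/Q_i}$ gives
\begin{equation}\label{eq:hell}
D(P\|Q)\geq2\sum_i\big(P_i-\sqrt{P_iQ_i}\big)
=\sum_i\big(\sqrt{Q_i}-\sqrt{P_i}\big)^2
\geq\big(\sqrt{Q_\ell}-\sqrt{P_\ell}\big)^2 .
\end{equation}
(The termwise bound is trivial when $P_iQ_i=0$.) Hence $\sqrt{Q_\ell}\leq\sqrt{P_\ell}+\sqrt{D(P\|Q)}$.

Now let $\aL<\alpha<1$. Since $\alpha$ is not rejected, some $P\in\mathcal{P}_\alpha$ has $p(1-\alpha)D(P\|Q)<T(p(1-\alpha))\leq T(p)$. Multiplying the bound on $\sqrt{Q_\ell}$ by $\sqrt{(1-\alpha)/Q_\ell}$, we obtain
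\begin{equation}\label{eq:key}
\sqrt{1-\alpha}
\leq\sqrt{\frac{(1-\alpha)P_\ell}{Q_\ell}}+\sqrt{\frac{(1-\alpha)D(P\|Q)}{Q_\ell}}
\leq\sqrt{\frac{\Ph_\ell}{Q_\ell}}+\delta
=\sqrt{1-\kappa}+\delta .
\end{equation}
Therefore $\kappa-\alpha=\big(\sqrt{1-\alpha}-\sqrt{1-\kappa}\big)\big(\sqrt{1-\alpha}+\sqrt{1-\kappa}\big)\leq2\delta$. Letting $\alpha\downarrow\aL$ completes the proof.
\end{proof}

\section*{Appendix C}

This appendix concerns sharpness only and is not used in the proof of Theorem \ref{thm:conv}. When one category attains the separation distance, the minimizer below is the one found in \cite[Theorem 5]{MAB}.

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $S=\{i:\Ph_i=(1-\kappa)Q_i\}$, so that $s=\sum_{i\in S}Q_i$. The set $S$ is nonempty, and it omits some category because $\kappa>0$. Thus $0<s<1$. For $0\leq\alpha\leq\kappa$, put
\[
u_\alpha=\frac{s(1-\kappa)}{1-\alpha}\leq s,
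\qquad
d(x)=x\log\frac{x}{s}+(1-x)\log\frac{1-x}{1-s}.
\]
Any $P\in\mathcal{P}_\alpha$ gives $S$ a mass $x\leq u_\alpha$. Jensen's inequality for $t\log t$, applied on $S$ and on its complement, gives $D(P\|Q)\geq d(x)$. Since $d$ decreases on $[0,s]$, it follows that $D^*_\alpha\geq d(u_\alpha)$. The distribution
\[
P_i=\frac{u_\alpha}{s}\,Q_i\quad(i\in S),
\qquad
P_i=\frac{1-u_\alpha}{1-s}\,Q_i\quad(i\notin S)
\]
has divergence exactly $d(u_\alpha)$. It meets the constraints of $\mathcal{P}_\alpha$ on $S$ with equality. It meets the others strictly at $\alpha=\kappa$, and hence for all nearby $\alpha$. So $D^*_\alpha=d(u_\alpha)$ on an interval $[\alpha_0,\kappa]$, where $0\leq\alpha_0<\kappa$ and $\alpha_0$ does not depend on $p$. As $D^*_\alpha=0$ for $\alpha\geq\kappa$, both sides of (\ref{eq:rej}) are continuous on $[\alpha_0,1)$.

By Theorem \ref{thm:conv}, $\aL\to\kappa$. For large $p$ we therefore have $\aL\in(\alpha_0,\kappa]$, and continuity forces equality in (\ref{eq:rej}) at $\aL$. Now $d(x)\sim(s-x)^2/(2s(1-s))$ as $x\to s$, and $s-u_\alpha=s(\kappa-\alpha)/(1-\alpha)$. Consequently
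\[
\frac{p\,s\,(\kappa-\aL)^2}{2(1-s)(1-\kappa)}
\sim p(1-\aL)\,D^*_{\aL}
=T\big(p(1-\aL)\big)\sim2n\log p,
\]
which is the stated limit.
\end{proof}

\end{document}
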